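\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Optimal Lagrange Series and Exponent-Uniform Evaluation of the
Nonconvex $\ell_p$ Proximity Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shen and Yu represented the proximity operator of $\lambda|x|^p$, $0<p<1$, by
an exact series whose worst-case convergence factor, $p\,2^{1-p}$, tends to
one as $p\uparrow1$. We remove this degeneration. A Lagrange expansion
anchored at the activation point has closed-form terms and convergence factor
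$p/(4-p)<1/3$. Its relative error after $N$ terms is at most $2\cdot3^{-N-1}$
for every exponent, every $\lambda$, and every active input, and the
underlying error bound is sharp for each $N$. The factor $p/(4-p)$ is the
smallest possible among Lagrange series with a fixed slope, even when the
center of expansion is an arbitrary function of the input that differs from
the root on a dense set. A second series, which starts from a shifted input
as in soft thresholding, has factor $p/2$ and converges in absolute error
uniformly in both the input and the exponent. We determine its maximal error
asymptotically, including the constant. As an application, truncation orders
for the proximal-gradient method can be fixed in advance, independently of the
data and of $p$.
\end{abstract}

\section{Introduction}

The penalty $\|x\|_p^p$ with $0<p<1$ is a standard model of sparsity in signal
recovery and statistics \cite{CS,FL}. Exponents near zero imitate the counting
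penalty. Exponents near one give a small nonconvex correction to the $\ell_1$
norm, so a formula for this penalty should remain effective in that limit.

Splitting methods access the penalty through the scalar proximity operator
\[
 \prox_{\lambda|\cdot|^p}(y)=\arg\min_{x\in\mathbb R}
 \Big\{\tfrac12(x-y)^2+\lambda|x|^p\Big\}.
\]
For positive inputs, this map vanishes below a threshold $\tau$ and jumps
there to a level $\rho>0$. Beyond $\tau$ it equals the larger positive root
$x_+(y)$ of
\begin{equation}\label{eq:Phi}
 \Phi_y(x):=x-y+\lambda p\,x^{p-1}=0 .
\end{equation}
The root has a closed form when $p=\frac12$ or $p=\frac23$ \cite{CSX,CSS}.
Otherwise it is usually found by Newton or fixed-point iteration
\cite{CSS,MS,Zuo}. Shen and Yu \cite[Theorem~3.3]{SY} proved that, for every
$p\in(0,1)$,
\begin{equation}\label{eq:SY}
 x_+(y)=y-y\sum_{n=1}^\infty\frac{(n(1-p))_{n-1}}{n!}\,\eps(y)^n,
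 \qquad \eps(y):=\lambda p\,y^{p-2},
\end{equation}
uniformly for $y\ge\tau$. Here $(\cdot)_n$ is the rising factorial. The
convergence factor of \eqref{eq:SY} at $y=\tau$ is $q_p=p\,2^{1-p}$, which
tends to one as $p\uparrow1$. They identify this as the main difficulty of the
representation. In their tests with $p=0.999$ near the threshold, $16384$
terms do not give $x_+(y)/y$ to within $10^{-11}$.

Other expansions of trinomial roots are known \cite{Gl}, including recent
series in the discriminant for integer exponents \cite{BGR,Ma}. The
coefficients in \eqref{eq:SY} are Raney numbers and hence moments of a positive
measure \cite{LP,MPZ}, so rational approximation of Markov functions also
applies. The bounds of Beckermann, Bisch and Luce \cite{BBL} are strong for a
fixed $p$, but their factor also tends to one with $q_p$. Closest in method
are the de Bruijn--Comtet expansions of the Lambert $W$ function
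\cite{dB,JCHK} and their transformations by Kalugin and Jeffrey \cite{KJ}.
After rescaling, \eqref{eq:Phi} tends to Lambert's equation as $p\uparrow1$,
and our second series tends to an expansion of that type. The device of
changing the center and the linear part of a Lagrange expansion is classical.
We determine the best such change for the proximal problem and its exact
error. The results are as follows.

\begin{itemize}
\item There is a series with closed-form terms whose partial sums satisfy
\[
 |x_+(y)-S_N(y)|\le\frac{y-\tau}{1-p/2}\Big(\frac{p}{4-p}\Big)^{N+1}
 \le 2\cdot3^{-N-1}\,x_+(y)
\]
for all $p\in(0,1)$, $\lambda>0$, and $y\ge\tau$. The first bound is sharp
for every $N$ (Theorem~\ref{thm:main}). The new factor is less than $q_p/3$
for every $p$, and $N=23$ always gives relative error below $10^{-11}$.
\item No Lagrange series with a slope independent of $y$ has a smaller
worst-case factor, however its center depends on $y$, provided the center
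differs from the root on a dense set (Theorem~\ref{thm:optimal}). For the
slope used in \eqref{eq:SY}, the best factor is $p/2$.
\item For the series with factor $p/2$, the maximal absolute error on the
whole active domain is $(C_p+o(1))\,\rho\,N^{-7/4}(p/2)^{N+1}$, uniformly in
$p$, with an explicit $C_p$ (Theorem~\ref{thm:absolute}).
\item In the proximal-gradient method, $\lceil\frac12\log_2(k+2)\rceil$ terms
at step $k$ guarantee the convergence conclusions of \cite{SY} without any
acceptance test (Corollary~\ref{cor:pg}).
\end{itemize}

Section~\ref{sec:prelim} fixes notation and defines the class of series.
Section~\ref{sec:series} proves the new representation, and
Section~\ref{sec:optimal} proves its optimality. Section~\ref{sec:absolute}
treats absolute errors and proximal gradient, and Section~\ref{sec:concl}
concludes.

\section{Preliminaries and Threshold Structure}\label{sec:prelim}

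Throughout, $0<p<1$, $\lambda>0$, and $a:=1-p$. The jump level and the
threshold are
\[
 \rho=\rho_{p,\lambda}:=(2\lambda a)^{1/(2-p)},\qquad
 \tau=\tau_{p,\lambda}:=\frac{2-p}{2a}\,\rho .
\]
By \cite{CSS}, the proximal minimizer is $0$ for $|y|<\tau$ and
$\sgn(y)x_+(|y|)$ for $|y|>\tau$. Both are minimizers when $|y|=\tau$.
Direct substitution gives
\begin{equation}\label{eq:slope}
 \Phi_y(\rho)=\tau-y,\qquad 1-\frac p2\le\Phi_y'(x)<1\quad(x\ge\rho);
\end{equation}
see also \cite[Proposition~5.8]{SY}. Hence, for $y\ge\tau$, the root $x_+(y)$
is the only zero of $\Phi_y$ in $[\rho,\infty)$. It is continuous and strictly
increasing in $y$, with
\begin{equation}\label{eq:growth}
 x_+(\tau)=\rho,\qquad x_+(y)-\rho\ge y-\tau .
\end{equation}

Using the principal power, define
\[
 \phi(v):=\frac{1-(1+v)^{-a}}{a},\qquad m(v):=\frac{\phi(v)}{v},\qquad m(0):=1 .
\]
For every $b>0$ we have
\begin{equation}\label{eq:scale}
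 \Phi_y\big(b(1+v)\big)=\Phi_y(b)+b\big(v-\kappa(b)\phi(v)\big),
 \qquad \kappa(b):=\lambda pa\,b^{p-2}.
\end{equation}
In particular, $\kappa(\rho)=p/2$. We use Lagrange's theorem in the following
form.

\begin{lemma}[Lagrange {\cite[\S7.32]{WW}}]\label{lem:lagrange}
Let $\psi$ be analytic near $x_0$. For small $|t|$, the equation
$x=x_0+t\psi(x)$ has exactly one solution near $x_0$. It equals
$x_0+\sum_{n\ge1}T_nt^n$, where
\begin{equation}\label{eq:Tn}
 T_n:=\frac1{n!}\,\frac{d^{\,n-1}}{dx^{\,n-1}}\psi(x)^n\Big|_{x=x_0}.
\end{equation}
\end{lemma}

Choose a \emph{slope} $\alpha>0$ and a \emph{center} $x_0>0$, and put
\begin{equation}\label{eq:psi}
 \psi(x):=x-x_0-\frac{\Phi_y(x)}{\alpha}.
\end{equation}
The equation $x=x_0+t\psi(x)$ then reads
$(1-t)\alpha(x-x_0)+t\Phi_y(x)=0$. It joins a linear equation at $t=0$ to
\eqref{eq:Phi} at $t=1$. We call $x_0+\sum_{n\ge1}T_n$ the \emph{Lagrange
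series} with slope $\alpha$ and center $x_0$. Its partial sums and its
convergence factor are
\[
 S_N(y):=x_0+\sum_{n=1}^NT_n,\qquad
 R(y):=\limsup_{N\to\infty}|x_+(y)-S_N(y)|^{1/N}.
\]
The series \eqref{eq:SY} is the case $\alpha=1$, $x_0=y$. For that choice,
$\sup_{y\ge\tau}R(y)=q_p$ by \cite[Lemma~3.2 and Theorem~3.3]{SY}.

\section{An Anchored Series for \texorpdfstring{$x_+(y)$}{the Larger Root}}
\label{sec:series}

The center $x_0=y$ is far from the root when $p$ is close to one and $y$ is
close to $\tau$, because $\tau/\rho$ is then large. We replace it by the
\emph{anchored center}
\begin{equation}\label{eq:center}
 x_0=\rho+\frac{y-\tau}{\alpha},
\end{equation}
which is exact at activation. Set
\[
 r_\alpha:=1-\frac{1-p/2}{\alpha},\qquad \alpha_\star:=1-\frac p4,\qquad
 r_\star:=r_{\alpha_\star}=\frac{p}{4-p}.
\]
The number $r_\alpha$ is strictly increasing in $\alpha$, and $r_1=p/2$.
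Uniformity in $p$ comes from the following bound.

\begin{lemma}[Disk bound]\label{lem:disk}
If $\Re v\ge0$, then $|m(v)-\frac12|\le\frac12$. In particular,
$|\phi(v)|\le|v|$.
\end{lemma}

\begin{proof}
Apply the beta integral
$x^{-a}=\frac{\sin\pi a}{\pi}\int_0^\infty\frac{s^{-a}}{s+x}\,ds$
at $x=1$ and $x=1+v$. This gives
\[
 m(v)=\int_0^\infty\frac{1}{1+v/(1+s)}\cdot
 \frac{\sin\pi a}{\pi a}\,\frac{s^{-a}}{(1+s)^2}\,ds .
\]
The positive weight has total mass $m(0)=1$. The first factor is the
reciprocal of a number with real part at least one, so it lies in the closed
disk with diameter $[0,1]$. That disk is convex, and therefore it contains
$m(v)$.
\end{proof}

We now prove the main representation. The proof constructs the root as the
fixed point of a self-map of a half-plane, a technique familiar from free
probability \cite{HRS}.

\begin{theorem}[Exponent-uniform series for the larger root]\label{thm:main}
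Let $0<p<1$, $\lambda>0$, $y\ge\tau$, and $\alpha_\star\le\alpha\le1$. Put
$\sigma:=\tau-\alpha\rho$, so that the anchored center is
$x_0=(y-\sigma)/\alpha$. Then $x_+(y)=x_0+\sum_{n\ge1}T_n$, where
\begin{equation}\label{eq:closed}
 T_n=-\frac{x_0}{\alpha^n}\sum_{\substack{i,j,l\ge0\\ i+j+l=n}}
 \frac{(al-j)_{n-1}}{i!\,j!\,l!}
 \Big(-\frac{\sigma}{x_0}\Big)^{i}(1-\alpha)^j\,\eps(x_0)^l .
\end{equation}
The terms satisfy $|T_n|\le r_\alpha^n(y-\tau)/\alpha$. For every $N\ge0$,
\begin{equation}\label{eq:exact}
 \sup_{y>\tau}\frac{|x_+(y)-S_N(y)|}{y-\tau}=\frac{r_\alpha^{N+1}}{1-p/2}.
\end{equation}
In particular, for $\alpha=\alpha_\star$,
\begin{equation}\label{eq:relative}
 \frac{|x_+(y)-S_N(y)|}{x_+(y)}
 \le\frac{2}{2-p}\Big(\frac p{4-p}\Big)^{N+1}<2\cdot3^{-N-1}.
\end{equation}
\end{theorem}

\begin{proof}
For the anchored center, \eqref{eq:psi} becomes
\begin{equation}\label{eq:psi-anchored}
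 \psi(x)=\frac{\sigma-(1-\alpha)x-\lambda p\,x^{-a}}{\alpha}.
\end{equation}
Expand $\psi^n$ by the multinomial theorem. Since the $(n-1)$st derivative of
$x^{j-al}$ is $(-1)^{n-1}(al-j)_{n-1}x^{j-al-n+1}$, formula \eqref{eq:Tn}
gives \eqref{eq:closed}.

Put $w:=(y-\tau)/(\alpha\rho)$ and $r:=r_\alpha$, so that $x_0=\rho(1+w)$ and
$0<r<\frac12$. By \eqref{eq:scale} with $b=\rho$,
\[
 \psi\big(\rho(1+v)\big)=\rho\,v\,\mu(v),\qquad
 \mu(v):=1-\frac1\alpha+\frac{p}{2\alpha}\,m(v).
\]
If $w=0$, then $\psi(x_0)=0$. All $T_n$ vanish, and $x_0=\rho=x_+(\tau)$.
Assume from now on that $w>0$.

By Lemma~\ref{lem:disk}, $\mu$ maps the half-plane $\mathbb H:=\{\Re v>0\}$
into the closed disk with diameter $[1-1/\alpha,\,r]$. The inequality
$1-1/\alpha\ge-r$ is equivalent to $\alpha\ge\alpha_\star$. Hence
$|\mu|\le r$ on $\mathbb H$. For $|t|<1/r$, define
\[
 G_t(v):=\frac{w}{1-t\mu(v)} .
\]
Since $\Re\frac1{1-u}>\frac12$ for $|u|<1$, every $v\in\mathbb H$ satisfies
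\begin{equation}\label{eq:trap}
 \Re G_t(v)>\frac w2,\qquad |G_t(v)|\le\frac{w}{1-r|t|}.
\end{equation}
Thus $G_t$ maps $\mathbb H$ holomorphically into a compact subset of
$\mathbb H$. Such a map has a unique fixed point, to which all its orbits
converge \cite{EH}. Denote this point by $V(t)$. The iterates starting from
$w$ are analytic in $t$, locally uniformly bounded by \eqref{eq:trap}, and
real for real $t$. By Vitali's theorem, $V(t)=\sum_{n\ge0}V_nt^n$ is analytic
for $|t|<1/r$. It is real for real $t$, and $V_0=w$.

The fixed-point equation is $V=w+tV\mu(V)$. It says that $x=\rho(1+V(t))$
solves $x=x_0+t\psi(x)$. Lemma~\ref{lem:lagrange} therefore gives
$T_n=\rho V_n$ for $n\ge1$. At $t=1$ we obtain a real zero of $\Phi_y$ larger
than $\rho$, and this zero must be $x_+(y)$.

By \eqref{eq:trap}, the function $2V(z/r)/w-1$ has positive real part in the
unit disk and equals one at the origin. Carath\'eodory's lemma
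\cite[\S2.5]{Du} bounds the Taylor coefficients of any such function by two.
Hence $|V_n|\le wr^n$, which is the stated bound on $T_n$. Since
$\alpha(1-r)=1-p/2$,
\[
 |x_+(y)-S_N(y)|\le\frac{y-\tau}{\alpha}\,\frac{r^{N+1}}{1-r}
 =\frac{(y-\tau)\,r^{N+1}}{1-p/2}.
\]
To see that this is sharp, let $w\downarrow0$. Then $V\to0$ locally uniformly
by \eqref{eq:trap}. Because $\mu(0)=r$, it follows that
$V(t)/w\to1/(1-rt)$ locally uniformly for $|t|<1/r$. Therefore
$w^{-1}\sum_{n>N}V_n\to r^{N+1}/(1-r)$, which proves \eqref{eq:exact}.
Finally, \eqref{eq:relative} follows from \eqref{eq:growth}.
\end{proof}

The finite sums in \eqref{eq:closed} involve cancellation when $p$ is near
one, so we also record a recurrence. Write $F(t):=\phi(V(t))=\sum F_nt^n$.
Then $(1+V)F'=(1-aF)V'$. Comparing coefficients in this identity and in the
fixed-point equation gives $V_0=w$, $F_0=\phi(w)$, and
\[
 V_n=\Big(1-\frac1\alpha\Big)V_{n-1}+\frac{p}{2\alpha}F_{n-1},\qquad
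 (1+w)F_n=V_n-\sum_{j=1}^n\Big(1-\frac{pj}{n}\Big)V_jF_{n-j}.
\]
Thus $S_N=\rho(1+V_0+\dots+V_N)$ requires one evaluation of $\phi$ and
$O(N^2)$ further arithmetic operations, none of which divides by $1-p$. For
example, take $p=\frac12$, $\lambda=1$, and $y=\frac{17}4$, so that $x_+=4$.
With $\alpha=\alpha_\star$, the sums $S_0,\dots,S_3$ are $4.1429$, $3.9846$,
$4.0018$, and $3.9998$ to four decimals.

\section{Optimality of the Convergence Factor}\label{sec:optimal}

A more accurate center, such as the output of a few Newton steps, might be
expected to give a smaller worst-case factor. In this section, we show that it
does not. We first bound $R(y)$ from below at a single input and then let $y$
vary.

\subsection{A Lower Bound at a Fixed Input}

Fix $y\ge\tau$, $\alpha>0$, and any center $x_0>0$ different from
$x_+=x_+(y)$. Write $x=x_+\zeta$ and $v=\zeta-1$, and set
\[
 \delta:=1-\frac{x_0}{x_+},\qquad \kappa_y:=\kappa(x_+),\qquad
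 \nu:=1-\frac1\alpha,\qquad K:=(1-\nu)\kappa_y,\qquad \gamma:=\nu+K .
\]
Then $\delta<1$, $\delta\ne0$, $0<\kappa_y\le p/2$, and $K>0$. Moreover,
$\gamma=1-\Phi_y'(x_+)/\alpha<1$. By \eqref{eq:scale} with $b=x_+$,
\[
 P(\zeta):=\frac{\psi(x_+\zeta)}{x_+}=\delta+\chi,\qquad
 \chi:=\nu v+K\phi(v).
\]
On the negative $\zeta$-axis we use the analytic continuation from the upper
half-plane.

\begin{lemma}[Path criterion]\label{lem:path}
Let $0<c<1$. Let $\Gamma$ be a path in $\{\Im\zeta\ge0\}\setminus\{0\}$ that
starts at $\zeta=1$ and on which $|P|>c\,|\delta+v|$. Suppose that either
$\Gamma$ tends to $0$, or $\Gamma$ tends to $\infty$ and $c<|\nu|$. Then
$R(y)>c$.
\end{lemma}

\begin{proof}
Suppose that $R(y)\le c$. Then $\limsup|T_n|^{1/n}\le c$, so
\[
 X(t):=\frac1{x_+}\Big(x_0+\sum_{n\ge1}T_nt^n\Big)
\]
is analytic for $|t|<1/c$. It is real for real $t$, with $X(0)=1-\delta>0$ and
$X(1)=1$. Lemma~\ref{lem:lagrange} gives $X=1-\delta+tP(X)$ near $t=0$. This
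identity continues along $[0,1]$ as long as $X$ is positive. The function $X$
cannot have a first zero in $(0,1]$, because $P(\zeta)\to-\infty$ as
$\zeta\downarrow0$. Hence the identity holds near $t=1$.

Since $P(1)=\delta\ne0$, the function $\Theta(\zeta):=(\delta+v)/P(\zeta)$ is
analytic near $\zeta=1$, and $\Theta(X(t))=t$ near $t=1$. The two functions are
therefore local inverses, and $X(\Theta(\zeta))=\zeta$ near $\zeta=1$. On
$\Gamma$ we have $P\ne0$ and $|\Theta|<1/c$, so this identity continues
analytically along all of $\Gamma$.

If $\zeta\to0$, then $|P|\to\infty$ and $\Theta\to0$. This gives $X(0)=0$, a
contradiction. If $\zeta\to\infty$ and $c<|\nu|$, then $\Theta\to1/\nu$,
which is an interior point of the disk. Thus $X(\Theta(\zeta))=\zeta$ stays
bounded, which is again a contradiction.
\end{proof}

The number $|\gamma|$ is the local rate of the iteration
$x\mapsto x-\Phi_y(x)/\alpha$. The first part of the next result says that,
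for $\alpha\le1$, the Lagrange series never converges faster than this
iteration.

\begin{proposition}[Pointwise lower bound]\label{prop:pointwise}
Let $x_0\ne x_+(y)$.
\begin{enumerate}
\item[(a)] If $\alpha\le1$, then $R(y)>c$ for every $c\in(0,1)$ with
$c\le|\gamma|$.
\item[(b)] If $\alpha>1$, then $R(y)\ge\nu$. If in addition $\nu\le r_\star$,
then $R(y)>\kappa_y/\sqrt2$.
\end{enumerate}
\end{proposition}

\begin{proof}
We give a path for Lemma~\ref{lem:path} in each case. We use two consequences
of concavity: $\phi(v)\le v$ for real $v>-1$, and
$\sin(a\theta)\ge a\sin\theta$ for $0\le\theta\le\pi$. We also use
$\Re\phi(v)\ge0$ for $|\zeta|\ge1$. If $\alpha>1$, then $0<\nu<1$ and
$\gamma\ge\max\{\nu,\kappa_y\}>0$. If $\gamma<0$, then $\nu<0$ and
$|\nu|=|\gamma|+K>|\gamma|$. If $\gamma=0$, there is nothing to prove.

\smallskip\noindent\emph{Case 1: $\delta<0$ and $\gamma>0$.}
On $\Gamma=(0,1]$,
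\[
 P\le\delta+\gamma v<\gamma(\delta+v)<0 .
\]
Hence $R(y)>\gamma$. This proves both (a) and (b) in this case.

\smallskip\noindent\emph{Case 2: $\delta<0$ and $\gamma<0$.}
Let $c$ be as in (a). On $\Gamma=[1,\infty)$ we again have
$P\le\delta+\gamma v$. Therefore
$|P|\ge|\delta|+|\gamma|v>c\,|\delta+v|$, and $R(y)>c$.

\smallskip\noindent\emph{Case 3: $\delta>0$ and $\gamma<0$.}
Let $c$ be as in (a), and take the ray $v=is$, $s\ge0$. There $\Re\chi\ge0$.
Lemma~\ref{lem:disk} gives $|\chi|\ge(|\nu|-K)s=|\gamma|s$. Thus
\[
 |P|^2\ge\delta^2+\gamma^2s^2>c^2|\delta+v|^2,
\]
and $R(y)>c$.

\smallskip\noindent\emph{Case 4: $\delta>0$, $\gamma>0$, and $\alpha\le1$.}
Here $\nu\le0$. Follow the upper unit semicircle to $-1$ and then the segment
$[-1,0)$. For $\zeta=e^{i\theta}$,
\[
 |\phi(v)|=\frac2a\sin\frac{a\theta}2\ge2\sin\frac\theta2=|v|,\qquad
 \Re\phi(v)\ge0\ge\Re v .
\]
Hence $\Re\chi\ge0$ and $|\chi|\ge(K-|\nu|)|v|=\gamma|v|$. It follows that
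\[
 |P|^2\ge\delta^2+\gamma^2|v|^2>\gamma^2(\delta^2+|v|^2)
 \ge\gamma^2|\delta+v|^2 .
\]
For $\zeta=-s$ with $0<s\le1$, we have $|\delta+v|<2$ and
$a\phi(v)=1-s^{-a}e^{-i\pi a}$. The number $\delta+\nu v$ is real and
positive. If $a\le\frac12$, then
\[
 |P|\ge K\,\Im\phi(v)\ge K\,\frac{\sin\pi a}{a}\ge2K .
\]
If $a>\frac12$, then $\cos\pi a<0$, so $\Re\phi(v)>0$ and
\[
 |P|\ge K|\phi(v)|\ge K\,\frac{|1-e^{-i\pi a}|}{a}\ge2K .
\]
Since $K\ge\gamma$, the inequality $|P|>\gamma|\delta+v|$ holds on the whole
path. Hence $R(y)>\gamma$.

\smallskip\noindent\emph{Case 5: $\delta>0$ and $\alpha>1$.}
On $[1,\infty)$ we have $P>\nu(\delta+v)>0$. Thus $R(y)>c$ for every
$c\in(0,\nu)$, and so $R(y)\ge\nu$.

Now let $\nu\le r_\star$ and $c=\kappa_y/\sqrt2$. Follow the unit circle to $i$
and then the imaginary axis toward $0$. For $\zeta=e^{i\theta}$ with
$0\le\theta\le\pi/2$,
\[
 \Im P\ge\gamma\sin\theta\ge\kappa_y\sin\theta,\qquad
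 \Re P\ge\Re(\delta+v),\qquad \Im(\delta+v)=\sin\theta .
\]
If $\Re(\delta+v)\ge0$, then $|P|\ge\kappa_y|\delta+v|>c\,|\delta+v|$.
Otherwise $|\Re(\delta+v)|<1-\cos\theta\le\sin\theta$. Then
$|\delta+v|<\sqrt2\sin\theta$, and again $|P|>c\,|\delta+v|$.

For $\zeta=is$ with $0<s\le1$, we have $|\delta+v|<\sqrt2$. The function
$a^{-1}\sin(\pi a/2)=\int_0^{\pi/2}\cos(au)\,du$ is concave in $a\in[0,1]$,
with endpoint values $\pi/2$ and $1$. It is therefore at least $1+p/2$, and
\[
 \Im P\ge K\,\frac{\sin(\pi a/2)}a
 \ge\kappa_y(1-r_\star)\Big(1+\frac p2\Big)
 =\kappa_y\,\frac{4-p^2}{4-p}\ge\kappa_y>c\,|\delta+v| .
\]
Hence $R(y)>c$, which completes the proof.
\end{proof}

\subsection{The Best Slope and Center}

Call a function $x_0:[\tau,\infty)\to(0,\infty)$ an \emph{admissible center} if
$x_0(y)\ne x_+(y)$ for all $y$ in a dense set. No regularity is assumed. The
condition only excludes centers that already equal the root on an interval.
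Every center $(y-\sigma)/\alpha$ with $\sigma<\tau$ is admissible. Indeed,
$x_+-x_0=\psi(x_+)$, and the strictly concave function
\eqref{eq:psi-anchored} has at most two positive zeros.

\begin{theorem}[Optimal convergence factor]\label{thm:optimal}
Fix $0<p<1$, $\lambda>0$, a slope $\alpha>0$, and an admissible center. Put
$R^*:=\sup_{y\ge\tau}R(y)$.
\begin{enumerate}
\item[(i)] If $\alpha_\star\le\alpha\le1$, then $R^*\ge r_\alpha$. Equality
holds for the anchored center, and equality requires $x_0(\tau)=\rho$.
\item[(ii)] For every other $\alpha>0$, we have $R^*>r_\star$.
\end{enumerate}
Consequently, the minimum of $R^*$ over all slopes and admissible centers is
$p/(4-p)$, and it is attained only with $\alpha=1-p/4$. For $\alpha=1$ the
minimum is $p/2$. In both cases the anchored center is the only minimizer of
the form $(y-\sigma)/\alpha$.
\end{theorem}

\begin{proof}
We apply Proposition~\ref{prop:pointwise} at inputs with $x_0(y)\ne x_+(y)$.
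As $y\downarrow\tau$, we have $\kappa_y\to p/2$ and $\gamma\to r_\alpha$. As
$y\to\infty$, we have $\kappa_y\to0$ and $\gamma\to\nu$.

(i) Letting $y\downarrow\tau$ in part (a) gives $R^*\ge r_\alpha$. If
$x_0(\tau)\ne\rho$, part (a) applies at $y=\tau$ itself and gives
$R(\tau)>r_\alpha$. For the anchored center, $R^*\le r_\alpha$ by
Theorem~\ref{thm:main}.

(ii) If $\alpha<\alpha_\star$, then $\nu<-r_\star$. Thus $|\gamma|>r_\star$
for large $y$, and part (a) applies with $c=r_\star$. If $\alpha>1$ and
$\nu>r_\star$, part (b) gives $R^*\ge\nu>r_\star$. If $\alpha>1$ and
$\nu\le r_\star$, letting $y\downarrow\tau$ in part (b) gives
\[
 R^*\ge\frac{p}{2\sqrt2}>\frac p3>r_\star .
\]
The remaining assertions follow because $r_\alpha$ is strictly increasing and
the condition $x_0(\tau)=\rho$ determines $\sigma$.
\end{proof}

\section{Absolute Errors and Error-Controlled Evaluation}\label{sec:absolute}

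The bound \eqref{eq:exact} grows linearly with $y$. For $\alpha<1$ this growth
does occur: by \eqref{eq:closed}, $T_n/x_0\to(1-1/\alpha)^n$ as $y\to\infty$.
In this section we take $\alpha=1$ and the anchored center
$x_0=y-(\tau-\rho)$. The series becomes
\begin{equation}\label{eq:soft}
 x_+(y)=y-(\tau-\rho)+\rho\sum_{n=1}^\infty\Big(\frac p2\Big)^nc_n(w),\qquad
 c_n(w):=\frac1{n!}\frac{d^{\,n-1}}{dw^{\,n-1}}\phi(w)^n,
\end{equation}
where $w=(y-\tau)/\rho$. We show that it converges uniformly on the unbounded
active domain, as \eqref{eq:SY} does, and that the convergence is also uniform
in $p$.

\subsection{A Laguerre Representation and the Maximal Error}

Let $U$ be uniform on $(0,1)$. Let $G$ be an independent gamma variable with
shape $2-p$ and scale one. For $w\ge0$,
\begin{equation}\label{eq:laplace}
 m(w)=\int_0^1(1+uw)^{p-2}\,du=\E\,e^{-wUG}\le\frac{\log(1+w)}{w}.
\end{equation}
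Let $Z_n$ be the sum of $n$ independent copies of $UG$, and set
\[
 \beta:=\E[UG]=1-\frac p2,\qquad
 M:=\frac{\E[(UG)^2]}{\beta^2}=\frac{4(3-p)}{3(2-p)}.
\]
By Rodrigues' formula,
\[
 \Lambda_n(x):=\frac1{n!}\frac{d^{\,n-1}}{dx^{\,n-1}}\big(x^ne^{-x}\big)
 =\frac{xe^{-x}}{n}L^{(1)}_{n-1}(x),
\]
where $L^{(1)}_{n-1}$ is a Laguerre polynomial. Since
$\phi(w)^n=w^n\,\E e^{-wZ_n}$ and $Z_n$ has moments of all orders, we may
differentiate under the expectation to obtain
\begin{equation}\label{eq:laguerre}
 c_n(w)=\E\big[\Lambda_n(wZ_n)/Z_n\big].
\end{equation}

\begin{lemma}[Coefficient estimates]\label{lem:coeff}
For $n\ge2$, $w\ge0$, and $0<p<1$, we have $|c_n(w)|\le4n^{-3/2}$. Moreover,
as $n\to\infty$, uniformly in $w\ge0$ and $p\in(0,1)$,
\begin{equation}\label{eq:profile}
 n^{7/4}c_n(w)=\frac{H_n(w)}{\beta\sqrt\pi}+o(1),\qquad
 H_n(w):=\xi^{1/4}e^{-M\xi/2}\cos\Big(2\sqrt{n\xi}-\frac{3\pi}4\Big),
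\end{equation}
where $\xi:=\beta nw$.
\end{lemma}

\begin{proof}
\emph{The explicit bound.} The Laplace transform of $\Lambda_n$ is
$s^{n-1}/(1+s)^{n+1}$. Fourier inversion and the inequality
$\cos\theta\le e^{-\theta^2/2}$ on $[0,\pi/2]$ give, for $x\ge0$ and $n\ge2$,
\[
 |\Lambda_n(x)|\le\frac1\pi\int_0^\infty\frac{u^{n-1}\,du}{(1+u^2)^{(n+1)/2}}
 =\frac1\pi\int_0^{\pi/2}\cos^{n-1}\theta\,d\theta
 \le\frac1{\sqrt{2\pi(n-1)}}\le\frac1{\sqrt{\pi n}} .
\]
The mean $Z_n/n$ is the average of the means of all pairs of summands.
Jensen's inequality and \eqref{eq:laplace} therefore give
\[
 \E\frac n{Z_n}\le\E\frac2{Z_2}=2\int_0^\infty m(u)^2\,du
 \le2\int_0^\infty\frac{\log^2(1+u)}{u^2}\,du=\frac{2\pi^2}3 .
\]
By \eqref{eq:laguerre}, $|c_n(w)|\le\frac23\pi^{3/2}n^{-3/2}<4n^{-3/2}$.

\smallskip\emph{The asymptotic formula.} We use three classical estimates,
with $C$ denoting an absolute constant. First,
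$|L^{(1)}_{n-1}(x)|\le ne^{x/2}$ for $x\ge0$ \cite[Eq.~18.14.8]{NIST}.
Second, $|L^{(1)}_{n-1}(x)|\le Cn^{1/4}x^{-3/4}e^{x/2}$ for $0<x\le2n$
\cite[Lemma~1.5.3]{Th}. Using the first for $x>2n$ and the second otherwise,
we get
\begin{equation}\label{eq:envelope}
 n^{3/4}|\Lambda_n(x)|\le Cx^{1/4}e^{-x/4}\qquad(x\ge0).
\end{equation}
Third, Fej\'er's formula \cite[Theorem~8.22.1]{Sz} gives
\begin{equation}\label{eq:fejer}
 n^{3/4}\Lambda_n(x)=\pi^{-1/2}x^{1/4}e^{-x/2}
 \cos\Big(2\sqrt{nx}-\frac{3\pi}4\Big)+o(1)
\end{equation}
uniformly on compact subsets of $(0,\infty)$. By \eqref{eq:envelope}, the
error in \eqref{eq:fejer} tends to zero uniformly on all of $[0,\infty)$.

Averaging over triples instead of pairs gives
$\E(n/Z_n)^2\le9\int_0^\infty u\,m(u)^3\,du\le C$ for $n\ge3$. The
Cauchy--Schwarz inequality then yields $\E|n/Z_n-1/\beta|\le Cn^{-1/2}$.
Put $Y:=wZ_n=\xi Z_n/(\beta n)$. From \eqref{eq:laguerre},
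\eqref{eq:envelope}, and \eqref{eq:fejer},
\begin{equation}\label{eq:average}
 n^{7/4}c_n(w)=\frac1{\beta\sqrt\pi}\,
 \E\Big[Y^{1/4}e^{-Y/2}\cos\Big(2\sqrt{nY}-\frac{3\pi}4\Big)\Big]+o(1),
\end{equation}
uniformly in $w$ and $p$.

By compactness, it suffices to prove \eqref{eq:profile} along sequences with
$n\to\infty$, $p\to p_0\in[0,1]$, and $\xi\to\xi_0\in[0,\infty]$. Along such a
sequence, $Y\to\xi_0$ in probability. If $\xi_0$ is $0$ or $\infty$, both the
expectation in \eqref{eq:average} and $H_n(w)$ tend to zero. Otherwise,
\[
 2\sqrt{nY}-2\sqrt{n\xi}
 =\sqrt\xi\,\frac{Z_n-\beta n}{\beta\sqrt n}\cdot
 \frac{2}{1+\sqrt{Z_n/(\beta n)}} .
\]
The third moments of $UG$ are bounded uniformly in $p$. By Lyapunov's central
limit theorem, the right side converges in distribution to a centered normal
variable of variance $\xi_0(M_0-1)$, where $M_0=\lim M$. Hence the expectation
in \eqref{eq:average} equals
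\[
 \xi^{1/4}e^{-\xi/2}\,e^{-\xi(M-1)/2}
 \cos\Big(2\sqrt{n\xi}-\frac{3\pi}4\Big)+o(1)=H_n(w)+o(1).\qedhere
\]
\end{proof}

\begin{theorem}[Uniform absolute error]\label{thm:absolute}
For all $0<p<1$, $\lambda>0$, and $N\ge1$, the partial sums of
\eqref{eq:soft} satisfy
\begin{equation}\label{eq:abs}
 \sup_{y\ge\tau}|x_+(y)-S_N(y)|
 \le\frac{4\rho}{(N+1)^{3/2}}\,\frac{(p/2)^{N+1}}{1-p/2}
 \le\frac{4\rho\,2^{-N}}{(N+1)^{3/2}} .
\end{equation}
As $N\to\infty$, uniformly in $p$ and $\lambda$,
\begin{equation}\label{eq:asym}
 \sup_{y\ge\tau}|x_+(y)-S_N(y)|
 =\big(C_p+o(1)\big)\,\rho\,N^{-7/4}\Big(\frac p2\Big)^{N+1},
\end{equation}
where
\[
 C_p:=\frac{4}{\sqrt\pi\,(2-p)^2}\left(\frac{3(2-p)}{8e(3-p)}\right)^{1/4}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:soft},
\[
 x_+(y)-S_N(y)=\rho\Big(\frac p2\Big)^{N+1}
 \sum_{j\ge1}\Big(\frac p2\Big)^{j-1}c_{N+j}(w).
\]
The explicit bound in Lemma~\ref{lem:coeff} gives \eqref{eq:abs}.

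For each fixed $j$, the difference $H_{N+j}-H_N$ tends to zero uniformly in $w$
and $p$. Indeed, both functions are small when $\beta Nw$ exceeds a large
constant $A$. When $\beta Nw\le A$, the two values of $\xi$ differ by at most
$jA/N$, and the two phases differ by $2j\sqrt{\beta w}\le2j\sqrt{A/N}$.
Furthermore, $(p/2)^{j-1}\le2^{1-j}$, and $N^{7/4}c_{N+j}$ is uniformly
bounded by Lemma~\ref{lem:coeff}. We may therefore insert \eqref{eq:profile}
term by term:
\[
 N^{7/4}\sum_{j\ge1}\Big(\frac p2\Big)^{j-1}c_{N+j}(w)
 =\frac{H_N(w)}{\beta^2\sqrt\pi}+o(1),
\]
uniformly in $w$ and $p$. The amplitude $\xi^{1/4}e^{-M\xi/2}$ has maximum
$(2eM)^{-1/4}$ at $\xi=1/(2M)$. The cosine equals $\pm1$ at a point within
$O(N^{-1/2})$ of this maximizer. Thus $\sup_w|H_N(w)|\to(2eM)^{-1/4}$
uniformly in $p$, which proves \eqref{eq:asym}.
\end{proof}

\subsection{Prescribed Truncation in Proximal Gradient}

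Let $J(x)=h(x)+\lambda\|x\|_p^p$ be bounded below on $\mathbb R^d$, where
$\nabla h$ is $L$-Lipschitz. For a step size $0<\omega<1/L$ and an iterate
$x^k$, define
\[
 Q_k(z):=h(x^k)+\langle\nabla h(x^k),z-x^k\rangle
 +\frac{\|z-x^k\|^2}{2\omega}+\lambda\|z\|_p^p .
\]
Let $\partial$ denote the limiting subdifferential. Suppose that, for some
$\delta_k\ge0$,
\begin{equation}\label{eq:cert}
 Q_k(x^{k+1})\le J(x^k)+\delta_k,\qquad \sum_k\delta_k<\infty,\qquad
 \operatorname{dist}\big(0,\partial Q_k(x^{k+1})\big)\to0 .
\end{equation}
Then \cite[Theorem~5.9]{SY} states that $J(x^k)$ converges, that
$\sum_k\|x^{k+1}-x^k\|^2<\infty$, and that every cluster point is critical. In
\cite{SY}, the conditions \eqref{eq:cert} are enforced by testing and refining
each step. Since \eqref{eq:abs} does not involve the input, they can now be
guaranteed beforehand.

\begin{corollary}\label{cor:pg}
Let $N_k=\lceil\frac12\log_2(k+2)\rceil$ and $u^k=x^k-\omega\nabla h(x^k)$.
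Set $x^{k+1}_i=0$ if $|u^k_i|\le\tau_{p,\omega\lambda}$. Otherwise set
$x_i^{k+1}=\sgn(u_i^k)\,S_{N_k}(|u_i^k|)$, using \eqref{eq:soft} with
$\omega\lambda$ in place of $\lambda$. Then \eqref{eq:cert} and its three
consequences hold for every starting point and every $p\in(0,1)$.
\end{corollary}

\begin{proof}
All scalar quantities in this proof refer to the parameter $\omega\lambda$. By
\eqref{eq:abs}, each coordinate of $x^{k+1}$ is within
$E_k:=4\rho\,(N_k+1)^{-3/2}2^{-N_k}$ of the corresponding coordinate of a
minimizer of $Q_k$, and the zero coordinates are exact. Since
$E_k^2=O\big(1/(k\log^3k)\big)$, we have $\sum_kE_k^2<\infty$.

By \eqref{eq:exact} and \eqref{eq:growth},
$|x_+(y)-S_N(y)|\le y-\tau\le x_+(y)-\rho$. Hence $S_N(y)\ge\rho$. On
$[\rho,\infty)$, the scalar proximal objective has derivative $\Phi_y$, and its
second derivative lies in $(0,1)$ by \eqref{eq:slope}. Also
$\partial|\cdot|^p(0)=\mathbb R$. It follows that
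\[
 Q_k(x^{k+1})\le\min Q_k+\frac{d\,E_k^2}{2\omega},\qquad
 \operatorname{dist}\big(0,\partial Q_k(x^{k+1})\big)
 \le\frac{\sqrt d\,E_k}{\omega}.
\]
Since $\min Q_k\le Q_k(x^k)=J(x^k)$, this proves \eqref{eq:cert}.
\end{proof}

\section{Conclusions}\label{sec:concl}

The slow convergence of \eqref{eq:SY} as $p\uparrow1$ is caused by its center
of expansion. Anchoring the center at the activation point lowers the
worst-case factor from $p\,2^{1-p}$ to $p/2$ and preserves uniform convergence
in absolute error. Adjusting the slope lowers the factor further to $p/(4-p)$,
with uniform convergence in relative error. Both series have closed-form terms
and explicit error bounds that do not deteriorate as $p$ approaches one.

The factor $p/(4-p)$ is optimal over all admissible centers and all slopes
independent of the input. The optimality theorem does not cover slopes that
vary with the input, and it does not compare these series with iterative
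solvers such as Newton's method. All error bounds refer to exact arithmetic.

\begin{thebibliography}{99}

\bibitem{BBL} B.~Beckermann, J.~Bisch, and R.~Luce. On the rational
approximation of Markov functions, with applications to the computation of
Markov functions of Toeplitz matrices. arXiv:2106.05098, 2021.

\bibitem{BGR} J.~Bland, S.~Garibaldi, and J.~Rosenberg. Root of the generic
cubic as a power series in the discriminant. arXiv:2605.25992, 2026.

\bibitem{CSX} W.~Cao, J.~Sun, and Z.~Xu. Fast image deconvolution using
closed-form thresholding formulas of $L_q$ ($q=\frac12,\frac23$)
regularization. \emph{J. Vis. Commun. Image Represent.}, 24:31--41, 2013.

\bibitem{CS} R.~Chartrand and V.~Staneva. Restricted isometry properties and
nonconvex compressive sensing. \emph{Inverse Problems}, 24:035020, 2008.

\bibitem{CSS} F.~Chen, L.~Shen, and B.~W. Suter. Computing the proximity
operator of the $\ell_p$ norm with $0<p<1$. \emph{IET Signal Process.},
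10:557--565, 2016.

\bibitem{dB} N.~G. de Bruijn. \emph{Asymptotic Methods in Analysis}.
North-Holland, 1958.

\bibitem{Du} P.~L. Duren. \emph{Univalent Functions}. Springer, 1983.

\bibitem{EH} C.~J. Earle and R.~S. Hamilton. A fixed point theorem for
holomorphic mappings. \emph{Proc. Sympos. Pure Math.}, 16:61--65, 1970.

\bibitem{FL} S.~Foucart and M.-J. Lai. Sparsest solutions of underdetermined
linear systems via $\ell_q$-minimization for $0<q\le1$. \emph{Appl. Comput.
Harmon. Anal.}, 26:395--407, 2009.

\bibitem{Gl} M.~L. Glasser. Hypergeometric functions and the trinomial
equation. \emph{J. Comput. Appl. Math.}, 118:169--173, 2000.

\bibitem{HRS} J.~W. Helton, R.~Rashidi Far, and R.~Speicher. Operator-valued
semicircular elements: solving a quadratic matrix equation with positivity
constraints. \emph{Int. Math. Res. Not.}, 2007:rnm086, 2007.

\bibitem{JCHK} D.~J. Jeffrey, R.~M. Corless, D.~E.~G. Hare, and D.~E. Knuth.
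On the inversion of $y^\alpha e^y$ in terms of associated Stirling numbers.
arXiv:math/9512230, 1995.

\bibitem{KJ} G.~A. Kalugin and D.~J. Jeffrey. Convergence in $\mathbb C$ of
series for the Lambert $W$ function. arXiv:1208.0754, 2012.

\bibitem{LP} J.-G. Liu and R.~L. Pego. On generating functions of Hausdorff
moment sequences. arXiv:1401.8052, 2014.

\bibitem{Ma} S.~R. Mane. Power series for roots of a trinomial and
Kummer-like identities for higher order hypergeometric series.
arXiv:2606.23750, 2026.

\bibitem{MS} G.~Marjanovic and V.~Solo. On $l_q$ optimization and matrix
completion. \emph{IEEE Trans. Signal Process.}, 60:5714--5724, 2012.

\bibitem{MPZ} W.~M{\l}otkowski, K.~A. Penson, and K.~\.Zyczkowski. Densities
of the Raney distributions. arXiv:1211.7259, 2012.

\bibitem{NIST} F.~W.~J. Olver, D.~W. Lozier, R.~F. Boisvert, and C.~W. Clark,
editors. \emph{NIST Handbook of Mathematical Functions}. Cambridge University
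Press, 2010.

\bibitem{SY} L.~Shen and J.~Yu. Exact series and error-controlled evaluation
of the nonconvex $\ell_p$ proximity operator. arXiv:2606.31951, 2026.

\bibitem{Sz} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th edition.
American Mathematical Society, 1975.

\bibitem{Th} S.~Thangavelu. \emph{Lectures on Hermite and Laguerre
Expansions}. Princeton University Press, 1993.

\bibitem{WW} E.~T. Whittaker and G.~N. Watson. \emph{A Course of Modern
Analysis}, 4th edition. Cambridge University Press, 1927.

\bibitem{Zuo} W.~Zuo, D.~Meng, L.~Zhang, X.~Feng, and D.~Zhang. A generalized
iterated shrinkage algorithm for non-convex sparse coding. In \emph{Proc. IEEE
Int. Conf. Computer Vision}, pages 217--224, 2013.

\end{thebibliography}
\end{document}
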